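# High-dimensional Asymptotics of VAEs with Lipschitz Decoders: Posterior Collapse as a Condensation Transition and Sample Complexity of the Rate-Distortion Curve

Claude

*Autonomous unpublished manuscript*

## Abstract

In linear variational autoencoders (VAEs), the posterior collapses once the hyperparameter $\beta$ passes a threshold of order one. We determine the leading asymptotics of the global optimum of the beta-VAE objective over all $L$-Lipschitz decoders and all diagonal Gaussian encoders. The data are $n$ Gaussian samples in dimension $d$, whose covariance has bounded norm and trace proportional to $d$. The latent dimension $k$, the constant $L$ and the decoder variance are fixed, and $n$ grows at least linearly and at most polynomially in $d$.

For $k\ge3$ and $n\le d^{k/2}(\log d)^{-2k}$, collapse begins at a sharp threshold $\beta_c\asymp n^{-1/k}\sqrt{d/\log n}$, and the fraction of collapsed samples is asymptotically $(1-(\beta_c/\beta)^k)_+$. For fixed $\beta$ above the top population eigenvalue, the training rate vanishes if and only if $n\gg N_k$. Here $N_1=d\log d$, $N_2=d\log^2d$, and $N_k=d^{k/2}(\log d)^{1-k/2}$ for $k\ge3$. At the scale $N_k$ we obtain the limiting rate-distortion curve for spiked covariance data, when $\beta$ exceeds the noise level and the decoder can represent the spikes.

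## 1 Introduction

A variational autoencoder (VAE) [1, 2] models high-dimensional data by passing a low-dimensional random vector through a decoder. Its objective combines a reconstruction error, the *distortion*, with a Kullback–Leibler (KL) divergence, the *rate* [3]. The beta-VAE [4] gives the rate a weight $\beta$, and varying $\beta$ traces a rate-distortion (RD) curve. If $\beta$ is too large, the encoder returns the prior and the representation is lost. This is posterior collapse.

Ichikawa and Hukushima [5] asked how the collapse threshold and the RD curve depend on the amount of data. They analyzed a linear VAE by the replica method, with sample size $n$ proportional to dimension $d$. For signal strength $\rho$ and noise strength $\eta$, they found that collapse is inevitable for $\beta>\rho+\eta$ as $n/d\to\infty$, and that the RD curve tends to that of a Gaussian source. Their experiments suggested similar behavior in nonlinear VAEs.

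A nonlinear decoder can also bend toward individual training points. Each point has norm of order $\sqrt d$, so even a slight bend reduces the distortion substantially. This paper computes that effect to leading order.

**Contributions.** We study global optima over all $L$-Lipschitz decoders with fixed latent dimension $k$, for Gaussian data under Assumption 4.1.

- The optimal value is asymptotically the population value plus a memorization term (Theorem 5.2). This term is explicit for $k=1,2$. For $k\ge3$ it is explicit up to one geometric constant that depends only on $k$.
- For $k\ge3$ and $n\le d^{k/2}(\log d)^{-2k}$, we find the collapse threshold $\beta_c$ and the collapsed fraction $(1-(\beta_c/\beta)^k)_+$ (Theorem 6.1). When $n$ is proportional to $d$, the threshold grows like $d^{1/2-1/k}/\sqrt{\log d}$.
- For spiked data that the decoder can represent and $\beta>\eta$, we compute the limiting training RD curve as a function of $n/N_k$ (Theorem 6.2).
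- For fixed $\beta$ above the top population eigenvalue, the vanishing rate predicted by the linear theory occurs exactly when $n/N_k\to\infty$. When $n/N_k\to0$, which includes the proportional regime, the rate diverges for every fixed $\beta$ (Theorem 6.3).

**Notation.** We write $|\cdot|$ for the Euclidean norm or a cardinality, $|\cdot|_p$ for the $\ell^p$ norm, and $\|\cdot\|$ for the operator norm. The prior is $\gamma=\mathcal N(0,I_k)$, and $\mathrm{KL}(q)=D_{\rm KL}[q\|\gamma]$. We set $[n]=\{1,\dots,n\}$, $a_+=\max(a,0)$ and $\log_+a=(\log a)_+$.

## 2 Related work

**Thresholds of posterior collapse.** For linear decoders, collapse at the global optimum is governed by the covariance spectrum [6, 7], and [5] describes its dependence on dataset size. Li et al. [8] derive a spectral criterion for nonlinear Gaussian VAEs from the stability of the collapsed solution. Doutsas and Figliuzzi [9] obtain stability thresholds for affine decoders with general latent families and likelihoods. Both criteria are local. The global threshold found here can exceed the spectral one by a power of $d$.

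**Nonlinear decoders with finite data.** Unrestricted decoders are related to nonparametric mixtures and can fit individual samples [10, 11]. Upper bounds on generalization error are available for linear [12] and nonlinear [13] reconstruction maps. Exact asymptotics have been derived for autoencoders with finitely many hidden units [14, 15]. We are not aware of earlier sharp high-dimensional asymptotics for VAEs over the full class of Lipschitz decoders.

**Matching and quantization.** The distinction between $k=1$, $k=2$ and $k\ge3$ is familiar from optimal matching [16]. Planar Gaussian matching also exhibits a squared logarithm, by results of Ledoux and Talagrand; see [17, 18]. Our problem has vector-valued test functions and optimized points, but we borrow several tools from that literature:

- the decomposition into shells and dyadic cubes [19, 20];
- the square-root tail integral in one dimension [21];
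- regularized flows in the plane [22];
- comparison of boundary conditions for Euclidean functionals [23], and localization as in Zador's theorem [24].

## 3 Background

### 3.1 Variational autoencoders

A decoder $f:\mathbb R^k\to\mathbb R^d$ defines the likelihood $\mathcal N(f(z),I_d)$. An encoder assigns a distribution $q_i$ on $\mathbb R^k$ to each sample $x_i$. Up to an additive constant, the beta-VAE minimizes $D+\beta R$, where

$$D=\frac1{2n}\sum_{i=1}^n\mathbb E_{q_i}|x_i-f(z)|^2,\qquad R=\frac1n\sum_{i=1}^n\mathrm{KL}(q_i).$$

Any other fixed decoder variance can be absorbed into $\beta$.

### 3.2 Information-theoretic interpretation

The population rate is at least the mutual information between $x$ and $f(z)$ [3]. Let $x\sim\mathcal N(0,\Sigma)$, where $\Sigma$ has eigenvalues $\sigma_l$. Reverse water-filling [25] states that every $y$ jointly distributed with $x$ satisfies

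$$\tfrac12\mathbb E\big(|x|^2-|x-y|^2\big)-\beta I(x;y)\le\frac12\sum_{l:\,\sigma_l>\beta}\Big(\sigma_l-\beta-\beta\log\frac{\sigma_l}\beta\Big).\tag{1}$$

## 4 Setting

**Data model.** The samples $x_1,\dots,x_n$ are independent with law $\mathcal N(0,\Sigma)$, and $\tau=\operatorname{tr}\Sigma$. The main example is the spiked covariance model $\Sigma=\eta I_d+\rho W^*W^{*\top}$, where $W^*$ has $k^*$ orthonormal columns and $\rho,\eta,k^*$ are fixed.

**VAE model.** The decoder is any $L$-Lipschitz map $f:\mathbb R^k\to\mathbb R^d$. This class contains all networks, of any width and depth, whose Lipschitz constant is at most $L$. Each $q_i$ is an arbitrary Gaussian with diagonal covariance.

**Training.** Define

$$\psi(x;f,q)=\mathbb E_q\big[\langle x,f(z)\rangle-\tfrac12|f(z)|^2\big]-\beta\,\mathrm{KL}(q),\qquad G(\beta)=\max_{f,(q_i)}\sum_{i=1}^n\psi(x_i;f,q_i).$$

Thus $\min(D+\beta R)=D_0-G(\beta)/n$, where $D_0=\sum_i|x_i|^2/(2n)$. On a sublevel set of $D+\beta R$, the means and log-variances of the $q_i$ are bounded, and so is $f(0)$. The Arzelà–Ascoli theorem therefore provides an optimizer. Our statements about the trained model hold simultaneously for all optimizers.

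**Evaluation metrics.** We study $R$ and $D$ at the optimum. In the spirit of [6], we also study the collapsed fraction

$$\mathrm{Col}(t)=\frac1n\big|\{i:\mathrm{KL}(q_i)\le t\}\big|,\qquad t>0.$$

Let $\varphi_f(x)=\sup_q\psi(x;f,q)$, with $q$ diagonal Gaussian. The test performance of a decoder is $\mathbb E\varphi_f$, where the expectation is over a fresh sample. The population optimum is $\Phi(\beta)=\sup_f\mathbb E\varphi_f$.

**High-dimensional limit.** All limits are taken as $d\to\infty$ under the following conditions.

**Assumption 4.1.** The parameters $k\ge1$ and $L>0$ are fixed, and $\tau/d\to\eta>0$. For some constants $c_0,C_0>0$,

$$\|\Sigma\|\le C_0,\qquad c_0d\le n\le d^{C_0},\qquad c_0\le\beta\le d^{1/2-c_0}.$$

## 5 Asymptotic formulae

The formula for $k\ge3$ uses a packing constant.

**Definition 5.1.** A *configuration* consists of a finite set $I$, points $y_i\in\mathbb R^k$ for $i\in I$, and a $1$-Lipschitz map $F:\mathbb R^k\to\mathbb R^I$. Its *value* is $\sum_{i\in I}(F_i(y_i)-1)$. Let $P_0(r)$ be the supremum of the value over configurations whose points lie in $[-r/2,r/2]^k$ and whose map vanishes outside that cube. For $k\ge3$, set

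$$\kappa_k=\sup_{r>0}\frac{P_0(r)}{r^k},\qquad c_k=\kappa_k(2\pi)^{k/2}\frac{\Gamma(k/2-1)}{\Gamma(k-1)},\qquad b_k=\Big(\frac k2-1\Big)c_k.$$

Lemma B.1 shows that $0<\kappa_k<\infty$. Put $\ell=L\sqrt\tau/\beta$ and define

$$M=\begin{cases}\dfrac{\ell^2\log\ell}{2\sqrt{1+L^2/\beta}},&k=1,\\[2ex]\dfrac12\ell^2\log^2\ell,&k=2,\\[1.5ex]\displaystyle\min_{v\ge k\log\ell}\big\{c_k\ell^kv^{1-k/2}+n(v-k\log\ell)\big\},&k\ge3.\end{cases}\tag{2}$$

**Theorem 5.2 (Asymptotics of the optimal value).** Under Assumption 4.1,

$$G(\beta)=n\Phi(\beta)+\beta M+o_P\big(\beta(n+M)\big).$$

For $k\ge3$, the minimum in (2) is attained at $v=u$, where

$$u=\max\big\{k\log\ell,\ (b_k/n)^{2/k}\ell^2\big\}.$$

Setting $n_*=b_k\ell^ku^{-k/2}$, we have

$$M=n_*\Big(\frac{ku}{k-2}-k\log\ell\Big)\asymp n_*u.\tag{3}$$

Here $n_*\le n$, with equality whenever $u>k\log\ell$.

The formula has the following interpretation. The samples are nearly orthogonal, so the decoder can give a sample its own small bump in latent space. Encoding that sample near $z$ costs about $|z|^2/2+k\log\ell$ nats. The Lipschitz constraint limits how densely bumps can be packed, and $n_*$ is the optimal number of memorized samples. The proof is in Appendices A and B.

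## 6 Results

Assumption 4.1 is in force throughout this section, and convergence is in probability. The proofs are in Appendix C.

### 6.1 Phase diagram

For $k\ge3$, define

$$\beta_c=L\Big(\frac{b_k}n\Big)^{1/k}\sqrt{\frac\tau{\log n}}.$$

**Theorem 6.1 (Threshold of posterior collapse).** Let $k\ge3$, $n\le d^{k/2}(\log d)^{-2k}$ and $\beta/\beta_c\to s\in[0,\infty]$. For every fixed $t>0$,

$$\mathrm{Col}(t)\to\begin{cases}0,&s\le1,\\1-s^{-k},&s>1.\end{cases}$$

If $0<s<\infty$, then

$$\frac R{\log n}\to\begin{cases}1+\dfrac k{k-2}\,s^{-2},&s\le1,\\[1.5ex]\dfrac{2(k-1)}{k-2}\,s^{-k},&s>1.\end{cases}$$

The limit of $\mathrm{Col}(t)$ does not depend on $t$. Hence almost every sample has either a vanishing or a diverging KL divergence. Below $\beta_c$, almost all samples are of the second kind. Above $\beta_c$, only about $n_*<n$ samples are worth memorizing, and the surplus is sent to the prior. The mechanism resembles Bose–Einstein condensation, with the prior as the ground state. The limiting rate is continuous at the threshold and has a kink there.

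### 6.2 RD curve

Define the sample scale $N_k$ and the function $\Psi_k$ as follows.

| Latent dimension | $N_k$ | $\Psi_k(\beta)$ |
|---|---|---|
| $k=1$ | $d\log d$ | $\eta L^2\big/\big(4\sqrt{\beta(\beta+L^2)}\big)$ |
| $k=2$ | $d\log^2d$ | $\eta L^2/(8\beta)$ |
| $k\ge3$ | $d^{k/2}(\log d)^{1-k/2}$ | $c_k(k/2)^{1-k/2}(\eta L^2)^{k/2}\beta^{1-k}$ |

**Theorem 6.2 (Dataset-size dependence of the RD curve).** Consider the spiked covariance model with $k\ge k^*$ and $L^2\ge\rho$. Fix $\beta>\eta$, and let $n/N_k\to\alpha\in(0,\infty]$. Then

$$R\to\frac{k^*}2\log_+\frac{\rho+\eta}\beta-\frac{\Psi_k'(\beta)}\alpha,\qquad D_0-D\to\frac{k^*}2(\rho+\eta-\beta)_++\frac{\Psi_k(\beta)-\beta\Psi_k'(\beta)}\alpha.$$

At $\alpha=\infty$ this is the Gaussian RD curve, found in [5] for the linear VAE. Since $\Psi_k'<0$, the limiting rate is positive at every finite $\alpha$.

### 6.3 Large dataset limit

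**Theorem 6.3 (When collapse is inevitable).** Fix $\beta>0$.

1. If $n/N_k\to0$, then $R\to\infty$.
2. If $\liminf n/N_k>0$, the trained decoder satisfies $\mathbb E\varphi_f=\Phi(\beta)-o_P(1)$.
3. Suppose $\beta>\limsup\|\Sigma\|$. Then $R\to0$ if and only if $n/N_k\to\infty$. Moreover, $\liminf n/N_k>0$ implies $\mathrm{Col}(t)\to1$ for every $t>0$.

Thus, at $n\asymp N_k$ and above the spectral threshold, two common diagnostics disagree. The average KL divergence stays positive, although almost every training posterior has collapsed.

## 7 Conclusion

At the global optimum over Lipschitz decoders, the effect of dataset size depends strongly on the latent dimension. The rate predicted by the linear theory emerges only beyond $N_k$ samples. For $k\ge3$ and the smaller datasets of Theorem 6.1, collapse is a condensation transition at a threshold that diverges with $d$.

Several questions remain. We have no closed form for $\kappa_k$. For $k\ge3$ we have not determined the collapsed fraction in the polylogarithmic range of $n$ between Theorems 6.1 and 6.3. Our results also do not say whether gradient training of a given network reaches the global optimum, so they are compatible with the experiments in [5, 8].

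## Appendix A. Preliminary estimates

Constants $C,c$ depend only on the constants in Assumption 4.1, and subscripts indicate further dependence. Auxiliary parameters such as $\varepsilon\in(0,1/4)$ and $K$ are fixed before $d\to\infty$. Inequalities are asserted for large $d$. Note that $\ell^2\le Cd\le Cn$ and $\log\ell\asymp\log d\asymp\log n$. Set $p=4k$ and $p'=p/(p-1)$.

### A.1 Gaussian encoders

For a diagonal Gaussian $q$ with standard deviations $s_l$, put $h(q)=-\sum_l\log s_l$. Its density is at most $e^{h(q)}$, and

$$\mathrm{KL}(q)=\tfrac12\mathbb E_q|z|^2-\tfrac k2+h(q),\qquad\tfrac12\mathbb E_q|z|^2\le(1+2\varepsilon)\mathrm{KL}(q)+C_\varepsilon.\tag{4}$$

The inequality follows from $\log s\le\varepsilon s^2/2+C_\varepsilon$. If $\mathrm{KL}(q)\le K$, the mean and log-variances of $q$ are bounded. Hence $q\le C_K\gamma_K$ for a Gaussian measure $\gamma_K$ depending only on $K$.

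### A.2 The data

**Lemma A.1.** There is a sequence $\delta_d\to0$ such that, with probability tending to one, the following hold for all $a\in\mathbb R^n$:

(a) $|\sum_ia_ix_i|\le C\sqrt n\,|a|$;

(b) $|\sum_ia_ix_i|\le(1+\delta_d)\sqrt\tau\,|a|+Cn^{1/p}|a|_{p'}$;

(c) $|\sum_ia_ix_i|\le(1+\delta_d)\sqrt\tau\,|a|$ if $a$ has at most $d/\log^2d$ nonzero entries.

*Proof.* Write $x_i=\Sigma^{1/2}\xi_i$, and let $\xi\in\mathbb R^d$ and $\xi'\in\mathbb R^n$ be further independent standard Gaussians. Let $|a|=1$, and let $v$ lie in the image of the unit ball under $\Sigma^{1/2}$. Define

$$X_{a,v}=\sum_ia_i\langle\xi_i,v\rangle,\qquad Y_{a,v}=\langle\xi,v\rangle+\sqrt{C_0}\langle\xi',a\rangle.$$

As in Chevet's inequality,

$$\mathbb E(X_{a,v}-X_{a',v'})^2=|v-v'|^2+|a-a'|^2\langle v,v'\rangle\le\mathbb E(Y_{a,v}-Y_{a',v'})^2.$$

The Sudakov–Fernique inequality [26, Theorem 2.2.3] says that, for Gaussian processes with equal means, smaller increments give a smaller expected supremum. Subtracting $Cn^{1/p}|a|_{p'}$ from both processes yields

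$$\mathbb E\sup_{|a|=1}\Big(\Big|\sum_ia_ix_i\Big|-Cn^{1/p}|a|_{p'}\Big)\le\sqrt\tau+\sqrt{C_0}\,\mathbb E\big[|\xi'|;\ \sqrt{C_0}|\xi'|_p>Cn^{1/p}\big].$$

For large $C$, the last event has probability $O(1/n)$ by Chebyshev's inequality. The last term is then $O(1)$ by Cauchy–Schwarz. The supremum is $\sqrt{C_0}$-Lipschitz in $(\xi_i)$, so Gaussian concentration gives (b). Part (a) follows because $n^{1/p}|a|_{p'}\le\sqrt n\,|a|$.

For a fixed unit vector $a$, we have $\sum_ia_ix_i\sim\mathcal N(0,\Sigma)$. Its norm exceeds $(1+\delta)\sqrt\tau$ with probability at most $e^{-c\delta^2d}$. Take a $\delta$-net of the unit sphere on each support allowed in (c). These nets contain at most $(3n/\delta)^{d/\log^2d}=e^{o(d)}$ points in total. A union bound, followed by $\delta\to0$ slowly, proves (c). ∎

We work on this event from now on.

### A.3 Multiscale decomposition

Let $A_0=[-1,1)^k$ and $A_j=[-2^j,2^j)^k\setminus[-2^{j-1},2^{j-1})^k$ for $j\ge1$. For $m\ge1$, let $\mathcal D_{j,m}$ be the partition of $A_j$ into dyadic cubes of side $2^{j-m}$. It has at most $2^{k(m+1)}$ elements. Write $z_Q$ for the center of $Q$.

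Let $g$ be Lipschitz with $g(0)=0$. For $Q\in\mathcal D_{j,m}$, put $\Delta_Q=g(z_Q)$ if $m=1$. Otherwise put $\Delta_Q=g(z_Q)-g(z_{Q'})$, where $Q'$ is the parent of $Q$. Then $g=\sum_Q\Delta_Q1_Q$ and $|\Delta_Q|\le C\operatorname{Lip}(g)2^{j-m}$.

For $I\subset[n]$ and probability measures $(\nu_i)_{i\in I}$ with finite second moments, it follows that

$$\sum_{i\in I}\mathbb E_{\nu_i}\langle x_i,g\rangle=\sum_{j,m}B_{j,m},\qquad B_{j,m}=\sum_{Q\in\mathcal D_{j,m}}\Big\langle\sum_{i\in I}\nu_i(Q)x_i,\Delta_Q\Big\rangle.$$

Put $W_j=\sum_i\nu_i(A_j)$. Apply Lemma A.1(b) to each cube, use $\nu_i(Q)^{p'}\le\nu_i(Q)$, and apply Hölder's inequality over the cubes. This gives

$$|B_{j,m}|\le C\operatorname{Lip}(g)\big(\sqrt\tau\,S_{j,m}+S'_{j,m}\big),\tag{5}$$

where

$$S_{j,m}=2^{j-m}\sum_{Q\in\mathcal D_{j,m}}\Big(\sum_i\nu_i(Q)^2\Big)^{1/2},\qquad S'_{j,m}=2^{j-m/2}n^{1/p}W_j^{1-1/p}.$$

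**Lemma A.2.**

(a) If $a\ge1$ and $\sum_i\mathbb E_{\nu_i}(a+|z|^2)\le V$, then $\sum_{j,m}S'_{j,m}\le Ca^{-1/4}n^{1/p}V^{1-1/p}$.

(b) If at most $N$ cubes of $\mathcal D_{j,m}$ carry mass and $\nu_i(Q)\le\bar\nu$ on these cubes, then
$$S_{j,m}\le2^{j-m}\min\{W_j,(\bar\nu NW_j)^{1/2}\}.$$
For $k\ge3$, we have $\sum_mS_{j,m}\le C2^jW_j^{1-1/k}$.

(c) If the $\nu_i$ are Gaussian encoders with $\mathrm{KL}(\nu_i)\le K$ and $g$ is $L$-Lipschitz, then $|B_{j,m}|\le C_Kn2^{-(j+m)/2}$.

(d) Let $k\ge3$. If the $\nu_i$ are Gaussian encoders with $h(\nu_i)\le(1-\varepsilon)k\log\ell$ and $\sum_i(1+\mathrm{KL}(\nu_i))\le V$, then
$$\ell\sum_{j,m}S_{j,m}\le C\ell^{-\varepsilon/6}(\ell^k+V).$$

*Proof.* (a) We have $W_j\le CV/(a+4^j)$ and $1-1/p\ge3/4$. Also $\sum_j2^j(a+4^j)^{-3/4}\le Ca^{-1/4}$.

(b) The first bound follows from $|\cdot|\le|\cdot|_1$ and Cauchy–Schwarz. For the second, take $\bar\nu=1$ and split the sum at $2^m=W_j^{1/k}$. Both parts are geometric series.

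(c) Domination by $C_K\gamma_K$ gives $S_{j,m}\le C_K\sqrt n\,2^{-j-m}$ and $W_j\le C_Kn4^{-j}$. Insert these bounds and $\tau\le Cn$ into (5).

(d) Here $W_j\le CV4^{-j}$, and we may take $\bar\nu=\min\{1,(\ell^{1-\varepsilon}2^{j-m})^k\}$. Splitting at $2^m=2^j\ell^{1-\varepsilon}$ gives
$$\sum_mS_{j,m}\le C\sqrt V\,(2^j\ell^{1-\varepsilon})^{k/2-1}.$$
Use this when $2^j\le\ell^{\varepsilon/2}$, and the second bound in (b) otherwise. We obtain
$$\ell\sum_{j,m}S_{j,m}\le C\ell^{-\varepsilon/4}\ell^{k/2}\sqrt V+C\ell^{-\varepsilon/6}\,\ell V^{1-1/k}.$$
Young's inequality completes the proof. ∎

**Population version.** Let $x\mapsto\nu_x$ be a measurable family of sub-probability measures. Hölder's inequality gives $|\mathbb E[\nu_x(Q)x]|\le C(\mathbb E\nu_x(Q))^{1-1/p}$. Therefore (5) holds for expectations over $x$, with $n=1$, with $W_j=\mathbb E\nu_x(A_j)$, and without the term $S_{j,m}$. Parts (a) and (c) carry over in the same way.

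## Appendix B. Derivation of Theorem 5.2

We treat samples with large and bounded KL divergence separately. The former produce $\beta M$, and the latter produce $n\Phi$.

### B.1 The packing constant

Define $P(r)$ like $P_0(r)$, replacing the support condition on $F$ by $F(0)=0$.

**Lemma B.1.** Let $k\ge3$. Then $0<\kappa_k<\infty$ and $\limsup_{r\to\infty}P(r)/r^k\le\kappa_k$. Moreover, there are $r$ and configurations admissible for $P_0(r)$ for which $|I|/r^k$ and $\sum_iF_i(y_i)/r^k$ are arbitrarily close to $(k-1)\kappa_k$ and $k\kappa_k$, respectively.

*Proof.* One point at the origin, with $F(y)=(2-|y|)_+$, shows that $P_0(4)\ge1$.

Under either boundary condition, $|F(0)|\le r$. Rescale the cube into $A_0$ and apply the decomposition of Section A.3, with the coordinate vectors $e_i$ in place of $x_i$. Lemma A.2(b) gives $\sum_iF_i(y_i)\le Cr|I|^{1-1/k}$. A configuration with nonnegative value therefore has $|I|\le Cr^k$ and value at most $Cr^k$. In particular, $\kappa_k<\infty$.

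Now take such a configuration for $P(r)$. Choose a $\delta r$-net of the cube with at most $C_\delta$ points. Let $\Pi$ be the orthogonal projection onto the span of the values of $F$ on the net. Then $F^\perp=F-\Pi F$ is $1$-Lipschitz and has norm at most $\delta r$ on the cube. Since $\sum_i|\Pi e_i|^2=\operatorname{rank}\Pi$, replacing $F$ by $F^\perp$ changes the value by at most

$$Cr\sum_i|\Pi e_i|\le C_\delta r\sqrt{|I|}\le C_\delta r^{1+k/2}=o(r^k).$$

Let $\bar y$ be the point of the cube nearest to $y$. The map

$$y\mapsto F^\perp(\bar y)\Big(1-\frac{|y-\bar y|}{\sqrt\delta\,r}\Big)_+$$

is $(1+\sqrt\delta)$-Lipschitz and vanishes outside a cube of side $(1+2\sqrt\delta)r$. Dividing it by $1+\sqrt\delta$ gives $P(r)\le(\kappa_k+C\sqrt\delta+o(1))r^k$. Let $\delta\to0$.

Finally, write $\sigma=\sum_iF_i(y_i)/r^k$ and $\nu=|I|/r^k$, and choose a configuration with $\sigma-\nu\ge\kappa_k-\delta^2$. Dilating its domain and range by a factor $t$ gives $t\sigma-\nu\le\kappa_kt^k$. Taking $t=1\pm\delta$ yields $\sigma=k\kappa_k+O(\delta)$, and hence $\nu=(k-1)\kappa_k+O(\delta)$. ∎

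Put $w(y)=1+|y|^2/2$. The identity $\int w^{-a}=(2\pi)^{k/2}\Gamma(a-k/2)/\Gamma(a)$, valid for $a>k/2$, gives

$$c_k=\kappa_k\int w^{1-k},\qquad b_k=(k-1)\kappa_k\int w^{-k}.\tag{6}$$

### B.2 A sharp inequality for point encoders

Let $\Xi(\lambda)=\frac12\lambda^2\log^2\lambda$ for $k=2$, and $\Xi(\lambda)=c_k\lambda^k$ for $k\ge3$.

**Proposition B.2.** Let $k\ge2$ and let $\lambda$ be sufficiently large in terms of $\varepsilon$. For all $I\subset[n]$, all points $y_i$ and all $1$-Lipschitz $g$ with $g(0)=0$,

$$\frac\lambda{\sqrt\tau}\sum_{i\in I}\langle x_i,g(y_i)\rangle\le(1+C\varepsilon)\big(V+\Xi(\lambda)\big)+C_\varepsilon\frac\lambda{\sqrt\tau}n^{1/p}V^{1-1/p},\tag{7}$$

where $V=\sum_{i\in I}w(y_i)$.

*Proof.* Whenever we use (5), Lemma A.2(a) bounds the $S'$ terms by the last term of (7). It therefore suffices to estimate $\lambda\sum S_{j,m}$ in those steps.

**Case $k\ge3$.** Choose large constants $j_0$, $r_0$ and $n_0$, in that order. Let $r$ be the power of two with $r_0\le\lambda r<2r_0$. Call the dyadic cubes of side $r$ in $\bigcup_{j\le j_0}A_j$ *cells*. A cell is *crowded* if it contains more than $n_0$ points. For $y_i$ in a cell $Q$, write $g(y_i)=g(z_Q)+[g(y_i)-g(z_Q)]$. Taking $\nu_i$ to be the point mass at $y_i$, we bound four contributions.

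*Points outside the cells.* Lemma A.2(b) and $W_j\le CV4^{-j}$ give the bound $C2^{-j_0/3}\lambda V^{1-1/k}$.

*The terms $g(z_Q)$.* These involve only blocks with $j\le j_0$ and $2^{j-m}\ge r$. Lemma A.2(b) bounds their contribution by
$$C_{j_0}\lambda r^{1-k/2}\sqrt V\le C_{j_0}r_0^{1-k/2}\lambda^{k/2}\sqrt V.$$

*Remainders in crowded cells.* There are at most $V/n_0$ crowded cells. At side $r2^{-s}$, their points occupy at most $2^{ks}V/n_0$ cubes. Their contribution is at most
$$C\lambda rV\sum_{s\ge1}2^{-s}\min\{1,(2^{ks}/n_0)^{1/2}\}\le Cr_0n_0^{-1/k}V.$$

Our choice of constants makes each of these three contributions at most $\varepsilon(V+\lambda^k)$.

*Remainders in uncrowded cells.* For such a cell $Q$, Lemma A.1(c) shows that
$$F(y)=\Big(\frac{\langle x_i,g(y)-g(z_Q)\rangle}{(1+\delta_d)\sqrt\tau}\Big)_{i:\,y_i\in Q}$$
is $1$-Lipschitz. Put $\lambda'=(1+\delta_d)\lambda$ and $w_Q=\inf_Qw$. Dilate by $\lambda'/w_Q$. For large $r_0$, Lemma B.1 gives
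$$\sum_{i:\,y_i\in Q}\big(\lambda'F_i(y_i)-w(y_i)\big)\le w_QP(\lambda'r/w_Q)\le(1+\varepsilon)\kappa_k\lambda^kr^kw_Q^{1-k}.$$
Since $r\to0$ as $\lambda\to\infty$, (6) bounds the sum over cells by $(1+2\varepsilon)c_k\lambda^k$. This proves (7).

**Case $k=2$.** Write $w_i=w(y_i)$. Since $|x_i|\le2\sqrt\tau$, a point with $\sqrt{w_i}>\lambda/\varepsilon$ contributes at most $2\lambda|y_i|\le3\varepsilon w_i$.

For each remaining point, set $a_i=\varepsilon^2w_i/\lambda$ and $r_i=\varepsilon\sqrt{w_i}$, so that $a_i\le r_i$. Replacing $g(y_i)$ by its average over the circle of radius $a_i$ about $y_i$ costs at most $2\varepsilon^2w_i$. That average equals

$$\mathbb E_{\nu_i}g-\int\nabla g(z)\,v_i(z)\,dz,\qquad v_i(z)=\frac{z-y_i}{2\pi|z-y_i|^2}\,1_{a_i<|z-y_i|<r_i},$$

where $\nu_i$ is uniform on the circle of radius $r_i$ and $\nabla g$ is the Jacobian. On the disk of radius $r_i$, we have $|\sqrt{w}-\sqrt{w_i}|\le\varepsilon\sqrt{w_i}$.

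*The outer circles.* We have $\nu_i(Q)\le C_\varepsilon2^{-m}$ for $Q\in\mathcal D_{j,m}$. Thus
$$S_{j,m}\le C_\varepsilon2^{-m/2}\min\{2^jW_j,(4^jW_j)^{1/2}\}.$$
Split the sum at $2^j=\lambda^2$, and use Cauchy–Schwarz with $\sum_j4^jW_j\le CV$. The contribution is at most
$$C_\varepsilon\big(\lambda\sqrt{V\log\lambda}+V/\lambda\big)\le\varepsilon\big(V+\Xi(\lambda)\big).$$

*The integrals.* Apply Lemma A.1(b) to each of the two coordinates of $(v_i(z))_i$. This gives

$$\Big|\sum_i\langle x_i,\nabla g\,v_i\rangle\Big|\le(1+\delta_d)\Big(2\tau\sum_i|v_i|^2\Big)^{1/2}+Cn^{1/p}\Big(\sum_i|v_i|^{p'}\Big)^{1/p'}.\tag{8}$$

At most $CV4^{-j}$ of the disks meet $A_j$, and each of these has $\int|v_i|^{p'}\le C2^{j(2-p')}$. By Hölder's inequality, the second term of (8) integrates over $A_j$ to at most $Cn^{1/p}2^j(V4^{-j})^{1-1/p}$. Its sum over $j$ is absorbed by the last term of (7).

For the first term, define $b=2\pi w/\log\big(2\lambda/(\varepsilon\sqrt w)\big)$ on the region $\sqrt w<2\lambda/\varepsilon$. This region contains all the disks, and on it

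$$\lambda\Big(2\sum_i|v_i|^2\Big)^{1/2}\le b\sum_i|v_i|^2+\frac{\lambda^2}{2b}.$$

On the support of $v_i$, we have $b\le2\pi(1+\varepsilon)^2w_i/\log(r_i/a_i)$. Also $\int|v_i|^2=\log(r_i/a_i)/(2\pi)$. Hence $\int b\sum_i|v_i|^2\le(1+\varepsilon)^2V$. In polar coordinates,

$$\int\frac{\lambda^2}{2b}=\frac{\lambda^2}2\int_1^{(2\lambda/\varepsilon)^2}\log\frac{2\lambda}{\varepsilon\sqrt w}\,\frac{dw}w=\frac{\lambda^2}2\log^2\frac{2\lambda}\varepsilon\le(1+\varepsilon)\Xi(\lambda).$$

This proves (7). ∎

### B.3 Samples with large rate

Given a decoder and encoders, write

$$g=f-f(0),\qquad\mathrm{KL}_i=\mathrm{KL}(q_i),\qquad\mathcal E=n+\sum_{i=1}^n\mathrm{KL}_i,$$
$$\Lambda(I)=\sum_{i\in I}\mathbb E_{q_i}\langle x_i,g\rangle,\qquad H=\{i:\mathrm{KL}_i>K\}.$$

**Proposition B.3.** The following hold uniformly over decoders and encoders.

(a) For some fixed $K$, $\Lambda(H)\le\beta(\mathcal E/2+CM)$.

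(b) Let $K$ be sufficiently large in terms of $\varepsilon$. If $k=1$, assume also that $|f(0)|\le\log\ell$. Then
$$\Lambda(H)-\sum_{i\in H}\big(\tfrac12\mathbb E_{q_i}|f|^2+\beta\,\mathrm{KL}_i\big)\le\beta M+C\varepsilon\beta(\mathcal E+M).$$

*Proof.* For $k\ge2$ we prove (b) without the term $\frac12\mathbb E_{q_i}|f|^2$. Part (a) then follows by applying this stronger bound at $\beta/4$ with a small fixed $\varepsilon$, because $M(\beta/4)\le CM(\beta)$.

Let $k\ge2$ and $v\ge1$, with $\ell/\sqrt v\to\infty$. Apply (7) to the map $g(\sqrt v\,\cdot)/(L\sqrt v)$, with $\lambda=\ell/\sqrt v$ and $y_i=z_i/\sqrt v$. Multiply by $v$ and average over $z_i\sim q_i$. With $U=\sum_{i\in I}(v+\frac12\mathbb E_{q_i}|z|^2)$, we obtain

$$\Lambda(I)/\beta\le(1+C\varepsilon)\big(U+v\,\Xi(\ell/\sqrt v)\big)+C_\varepsilon v^{-1/4}(n+U).\tag{9}$$

**Case $k=2$.** Take $I=H$ and $v=\sqrt K$. For large $K$, (4) gives

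$$\sum_{i\in H}\big(\sqrt K+\tfrac12\mathbb E_{q_i}|z|^2\big)\le(1+3\varepsilon)\sum_{i\in H}\mathrm{KL}_i.\tag{10}$$

Since $v\,\Xi(\ell/\sqrt v)\le M$, the claim follows.

**Case $k\ge3$.** Define

$$H_*=\begin{cases}\{i\in H:h(q_i)>(1-\varepsilon)k\log\ell\},&u\le\log^2\ell,\\H,&u>\log^2\ell.\end{cases}$$

In both cases, (4) implies
$$\tfrac12\mathbb E_{q_i}|z|^2\le\mathrm{KL}_i-k\log\ell+C\varepsilon(\mathrm{KL}_i+u)\qquad(i\in H_*).$$
We also have $u|H_*|\le C(\mathcal E+M)$. Indeed, if $u>k\log\ell$, then $un\le CM$ by (3). If $u=k\log\ell$, then $\mathrm{KL}_i\ge u/2$ on $H_*$.

The set $H\setminus H_*$ is empty unless $u\le\log^2\ell$, and in that case $M\ge c\ell^k(\log\ell)^{2-k}$. Lemma A.2(d), together with Lemma A.2(a) for $a=K$, gives
$$\Lambda(H\setminus H_*)/\beta\le C\ell^{-\varepsilon/6}(\ell^k+\mathcal E)+CK^{-1/4}\mathcal E\le\varepsilon(\mathcal E+M).$$

Both $u$ and $\ell/\sqrt u$ tend to infinity. We may therefore apply (9) to $H_*$ with any $v\in[u/2,2u]$. Combining the estimates,

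$$\frac{\Lambda(H)}\beta-\sum_{i\in H}\mathrm{KL}_i\le c_k\ell^kv^{1-k/2}+(v-k\log\ell)|H_*|+C\varepsilon(\mathcal E+M).\tag{11}$$

Taking $v=u$ and using $|H_*|\le n$ proves the claim.

**Case $k=1$.** Here the quadratic term affects the leading constant. We begin with a deterministic inequality.

Let $A,S>0$ and $y_i\in[1,e^S]$, and let $F:[1,e^S]\to\mathbb R^I$ be $L$-Lipschitz with $F(1)=0$. Put $Y=\sum_i(y_i+1)^2$ and $\chi(r)=r/\sqrt{1+r}$. We claim that

$$\sum_i\big(AF_i(y_i)-\tfrac12|F(y_i)|^2\big)\le\frac{\beta Y}2+\frac{A^2S}4\chi(L^2/\beta)+\frac{A^2}2.\tag{12}$$

Use the Hilbert space of absolutely continuous functions vanishing at $1$, with squared norm $\int_1^{e^S}|\xi'|^2\,dt/t$. In this space, $\sum_i\|F_i\|^2\le L^2S$. Let $\zeta_i$ represent evaluation at $y_i$, and put $T=\sum_i\zeta_i\otimes\zeta_i$. For any $\mu>0$, the left side of (12) is at most

$$\mu L^2S+\sum_i\Big(A\langle\zeta_i,F_i\rangle-\tfrac12\langle F_i,(T+2\mu)F_i\rangle\Big)\le\mu L^2S+\frac{A^2}2\operatorname{tr}\frac T{T+2\mu}.$$

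The complexified space has the orthonormal basis
$$\xi_l(t)=\frac{t^{1+\mathrm i\omega_l}-1}{(1+\mathrm i\omega_l)\sqrt S},\qquad\omega_l=\frac{2\pi l}S,\quad l\in\mathbb Z.$$
These functions satisfy $\langle\xi_l,T\xi_l\rangle\le Y/(S(1+\omega_l^2))$. Put $r=Y/(2\mu S)$. Jensen's inequality for the spectral measure of each $\xi_l$ gives
$$\operatorname{tr}\frac T{T+2\mu}\le\sum_l\frac r{r+1+\omega_l^2}\le1+\frac S2\chi(r).$$
The left side of (12), minus $\beta Y/2$, is therefore at most
$$\frac{A^2}2+S\Big(\frac{A^2}4\chi(r)-\mu\beta\big(r-L^2/\beta\big)\Big).$$
Choose $\mu\beta=A^2\chi'(L^2/\beta)/4$. Concavity of $\chi$ proves (12).

Now fix points $(z_i)_{i\in H}$. Set $\theta=\varepsilon^2$, $v=\sqrt K$ and $U=\sum_{i\in H}(v+z_i^2/2)$.

Suppose that $I\subset H$ and that its points lie in $[-b,b]$, where $b\ge2$. Let $N(t)$ count the $i\in I$ for which $t$ lies between $0$ and $z_i$. Then $N(t)\le U/(v+t^2/2)$ and $\int(1+|t|)N(t)\,dt\le CU$. Write $g(z_i)=\int_0^{z_i}g'$. Lemma A.1(b) and Cauchy–Schwarz give

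$$\frac1\beta\sum_{i\in I}\langle x_i,g(z_i)\rangle\le2\ell\int\sqrt N+Cn^{1/4}\int N^{3/4}\le C\ell\sqrt{U\log b}+Cv^{-1/4}(n+U).\tag{13}$$

Points with $|z_i|>\ell/\theta$ contribute at most $2\ell\sum|z_i|\le4\theta U$ to the same normalized sum. Combine this with (13) for $b=\ell/\theta$, and average over $z_i\sim q_i$. For small $\theta$ and large $K$, Young's inequality proves (a).

For (b), note that $M\asymp\ell^2\log\ell$. By (13), points with $|z_i|\le\ell^\theta$ contribute at most $C\varepsilon(n+U+M)$. It remains to treat $\ell^\theta<|z_i|\le\ell/\theta$. If $U>\ell^{2+\theta}$, (13) gives the same bound for these points.

Otherwise there are at most $2\ell^{2-\theta}\le d/\log^2d$ such points. For the positive ones, set
$$A=(1+\delta_d)\sqrt\tau,\qquad F_i(t)=\langle x_i,f(t)-f(1)\rangle/A,\qquad S=\log(\ell/\theta).$$
By Lemma A.1(c), $F$ is $L$-Lipschitz and
$$\tfrac12|F(z_i)|^2\le\tfrac12|f(z_i)-f(1)|^2\le\tfrac12|f(z_i)|^2+L|f(1)|z_i.$$
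Apply (12). The resulting errors are
$$L|f(1)|\sum_iz_i\le C\ell^{-\theta}U\log\ell,\qquad\Big|\sum_i\langle x_i,g(1)\rangle\Big|\le2\beta\ell\sqrt U,\qquad A^2/2.$$
Each is $o(\beta(n+U+M))$. For the last one, use $\beta(n+M)\ge cd(\beta+\beta^{-1}\log\ell)\gg d$. The negative points are treated in the same way.

Since $\frac12\tau\chi(L^2/\beta)\log\ell=\beta M$, we have proved
$$\sum_{i\in H}\big(\langle x_i,g(z_i)\rangle-\tfrac12|f(z_i)|^2\big)\le\beta\big(U+M+C\varepsilon(n+U+M)\big).$$
Averaging over $z_i\sim q_i$ and using (10) proves (b). ∎

### B.4 Samples with bounded rate

Let $\varphi_f^K(x)$ be the maximum of $\psi(x;f,q)$ over encoders with $\mathrm{KL}(q)\le K$. For $z\in A_j$ with $j\le J$, let $\pi_J(z)$ be the center of the cube of $\mathcal D_{j,J}$ containing $z$. Elsewhere put $\pi_J(z)=0$.

**Lemma B.4.**

(a) We have $0\le\Phi\le C$. For every $\varepsilon$, there are a constant $K$ and an $L$-Lipschitz decoder $f^*$ with $|f^*(0)|\le C$ and $\mathbb E\varphi^K_{f^*}\ge\Phi-\varepsilon$.

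(b) Uniformly over $L$-Lipschitz $f$ with $|f(0)|\le C$,
$$|\mathbb E\varphi_f^K-\mathbb E\varphi^K_{f\circ\pi_J}|\le C_K2^{-J/2}.$$
The same bound holds for averages over the training set.

(c) If $n/d\to\infty$, then $\frac1n\sum_i\varphi_f^K(x_i)-\mathbb E\varphi_f^K\to0$ in probability, uniformly over these $f$.

*Proof.* (a) The zero decoder gives $\Phi\ge0$. Take a decoder $f$ and an encoder $x\mapsto q_x$ with population value at least $\Phi-\varepsilon/2$. Let $\bar R$ be their population rate. By $\mathbb Ex=0$ and the population version of Lemma A.2(a), their value is at most
$$C(1+\bar R)^{1-1/p}-\tfrac12\mathbb E|f(z)|^2-\beta\bar R.$$
Hence $\Phi$, $\bar R$ and $\mathbb E|f(z)|^2$ are bounded. By (4) and the Lipschitz condition, so is $|f(0)|$.

The event $\{\mathrm{KL}(q_x)>K\}$ has probability at most $C/K$. On this event, the term $\langle x,g\rangle$ contributes at most $CK^{-1/4}$ by Lemma A.2(a), and $\langle x,f(0)\rangle$ contributes at most $CK^{-1/2}$. The other terms are nonpositive. Using $\gamma$ on this event instead contributes at least $-CK^{-1/2}$. Taking $K$ large proves (a).

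(b) Fix encoders with KL divergence at most $K$. Replacing $f$ by $f\circ\pi_J$ removes exactly the blocks with $\max(j,m)>J$. By Lemma A.2(c), the averaged linear term changes by at most $C_K2^{-J/2}$. Since $|z-\pi_Jz|\le C2^{-J}(1+|z|^2)$, the quadratic term changes by at most $C_K2^{-J}$. Now optimize over the encoders.

(c) The function $f\circ\pi_J$ is specified by at most $C_J$ vectors of norm at most $C_J$. These parameters have a $\delta$-net of size $e^{C_{J,\delta}d}$. By Lemma A.1(a), passing to the nearest net point changes the empirical average of $\varphi^K_{f\circ\pi_J}$ by at most $C_J\delta$. The same is true of its expectation.

At each net point this function is $C_J$-Lipschitz in $x$. A deviation of size $\delta$ therefore has probability at most $2e^{-c_Jn\delta^2}$. A union bound and (b) prove (c). ∎

### B.5 Upper bound

Consider an optimizer. Optimality under translations of $f$ gives $\sum_i\mathbb E_{q_i}f=\sum_ix_i$. By Lemma A.1(a) and (4),

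$$|f(0)|\le C\sqrt{\mathcal E/n},\qquad\Big|\sum_i\langle x_i,f(0)\rangle\Big|\le C\sqrt{n\mathcal E}.\tag{14}$$

Lemma A.2(c) bounds $\Lambda(H^c)$ by $C_Kn$. Thus

$$G\le C\sqrt{n\mathcal E}+C_Kn+\Lambda(H)-\frac12\sum_{i\in H}\mathbb E_{q_i}|f|^2-\beta\sum_{i=1}^n\mathrm{KL}_i.\tag{15}$$

Since $G\ge0$, Proposition B.3(a) implies

$$\mathcal E\le C(n+M).\tag{16}$$

For $k=1$, this gives $|f(0)|\le C\sqrt{\log\ell}$. Proposition B.3(b) therefore applies for every $k$. Passing to subsequences, it suffices to consider two cases.

**Case 1: $\beta\to\infty$ or $M/n\to\infty$.** The first two terms in (15), as well as $n\Phi$, are $o(\beta(n+M))$. Proposition B.3(b) and (16) give the required bound.

**Case 2: $\beta$ and $M/n$ are bounded.** For bounded $\beta$, (2) and (3) give $M/d\to\infty$. Hence $n/d\to\infty$. By (14) and (16), $|f(0)|\le C$ and $|H|\le Cn/K$. Lemma A.1(a) then gives
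$$\Big|\sum_{i\in H}\langle x_i,f(0)\rangle\Big|+\Big|\sum_{i\in H}\psi(x_i;f,\gamma)\Big|\le CnK^{-1/2}.$$
For large $K$, Proposition B.3(b) yields

$$\sum_{i\in H}\psi(x_i;f,q_i)\le\beta M+C\varepsilon n.\tag{17}$$

For the other samples, Lemma B.4(c) yields

$$\sum_{i\notin H}\psi(x_i;f,q_i)\le\sum_{i=1}^n\varphi_f^K(x_i)-\sum_{i\in H}\psi(x_i;f,\gamma)\le n\mathbb E\varphi_f+C\varepsilon n+o_P(n).\tag{18}$$

Since $\mathbb E\varphi_f\le\Phi$, the upper bound follows.

### B.6 Lower bound

**Lemma B.5.** For every $\varepsilon$, there are a deterministic set $I\subset[n]$, points $z_i$ and a $1$-Lipschitz map $F:\mathbb R^k\to\mathbb R^I$ with these properties:

- $F$ vanishes on a centered ball whose radius tends to infinity;
- in a neighborhood of each point, at most $d/\log^2d$ coordinates of $F$ are nonzero;
- $\sum_{i\in I}(\log\ell+|z_i|^2)\le C_\varepsilon M$, and

$$\sum_{i\in I}\Big(\ell F_i(z_i)-\frac{L^2}{2\beta}|F(z_i)|^2-\frac{|z_i|^2}2-k\log\ell\Big)\ge(1-C\varepsilon)M.\tag{19}$$

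*Proof.* **Case $k\ge3$.** Take a configuration from Lemma B.1, in a cube of side $r$, whose normalized count $\nu$ and normalized sum $\sigma$ are within $\delta$ of $(k-1)\kappa_k$ and $k\kappa_k$. Here $1/\delta$ is an integer, large in terms of $\varepsilon$. Put $\ell'=(1-\varepsilon)\ell$ and $\omega(z)=u+|z|^2/2$.

Divide the region $\delta\sqrt u\le|z|_\infty\le\sqrt u/\delta$ into boxes $Q$ of side $\delta\sqrt u$. On each box, $\omega=(1+O(\delta))\omega(z_Q)$. Tile $Q$ by cubes of side $r\omega(z_Q)/\ell'=o(\sqrt u)$, leaving a vanishing fraction uncovered. Place in each cube a copy of the configuration, dilated by $\omega(z_Q)/\ell'$ and using its own coordinates. The resulting map is $1$-Lipschitz because each copy vanishes outside its cube.

Per unit volume, there are $\nu(\ell'/\omega(z_Q))^k$ points, and $\sum_i\ell'F_i(z_i)$ equals $\sigma\ell'^k\omega(z_Q)^{1-k}$. For small $\delta$, (6) therefore gives
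$$(1-C\varepsilon)n_*\le|I|\le n_*,\qquad\sum_i\big(\ell F_i(z_i)-\omega(z_i)\big)\ge(1-C\varepsilon)c_k\ell^ku^{1-k/2}.$$
Also $\sup|F|^2=o(u)$ and $|z_i|^2\le C_\varepsilon u$. Since $M=c_k\ell^ku^{1-k/2}+(u-k\log\ell)n_*\asymp un_*$, the claims follow.

**Case $k=2$.** Fix $m$ with $2^{-m}\le\varepsilon$. For each $Q\in\mathcal D_{j,m}$ with $\ell^\varepsilon\le2^j\le\ell^{1-\varepsilon}$, set
$$T=|z_Q|,\qquad a=\frac{T^2}\ell\sqrt{\frac\pi{\log(\ell/T)}},\qquad b=\varepsilon2^{j-m}.$$
Then $\log(b/a)=(1+o(1))\log(\ell/T)$. Use the points $z_i\in a\mathbb Z^2\cap Q$ at distance at least $b$ from $\partial Q$, and put
$$F_i(z)=A\log_+\frac b{\max\{a,|z-z_i|\}}.$$
For a unit vector $e$, comparison with an integral gives, almost everywhere in $Q$,
$$\sum_i(\partial_eF_i)^2\le A^2\sum_{\substack{y\in a\mathbb Z^2\\a<|z-y|<b}}\frac{\langle e,z-y\rangle^2}{|z-y|^4}\le\frac{A^2}{a^2}\Big(\pi\log\frac ba+C\Big).$$
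The error is bounded because the summand has gradient $O(|z-y|^{-3})$. Choose $A$ so that the right side equals one.

Then $\ell F_i(z_i)=(1+o(1))T^2$. Since $F$ vanishes on $\partial Q$, we also have $|F|\le C\varepsilon T$ on $Q$. Each point thus contributes $(1+O(\varepsilon))T^2/2$ to (19). The density of points is $(1+O(\varepsilon))a^{-2}$, so the total is
$$(1+O(\varepsilon))\,\ell^2\int_{\ell^\varepsilon}^{\ell^{1-\varepsilon}}\log\frac\ell T\,\frac{dT}T=(1+O(\varepsilon))M.$$
Finally, $|I|\le C\ell^{2-2\varepsilon}\log\ell$ and $\sum_i|z_i|^2=O(M)$. These bounds give the remaining properties.

**Case $k=1$.** Put $r=L^2/\beta$, which we may assume converges. Let $\xi$ be smooth and compactly supported, with $\xi(0)>0$ and $\int(\xi^2+\xi'^2)<1$. For $a\asymp\ell^2$, use all points $z_i=\sqrt{a/i}$ in $[\ell^\varepsilon,\ell^{1-\varepsilon}]$. Put
$$F_i(t)=\frac{t\,z_i}{\sqrt{2a}}\,\xi\Big(\log\frac t{z_i}\Big)\quad(t>0),\qquad F_i(t)=0\quad(t\le0).$$
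The numbers $\log z_i$ have spacings $(1+o(1))z_i^2/(2a)=o(1)$. Riemann sums give, uniformly in $t$,
$$|F'(t)|^2\le\int(\xi+\xi')^2+o(1)\le1,\qquad|F(t)|^2\le t^2\Big(\int\xi^2+o(1)\Big).$$
Moreover, $\sum_iz_i^2=(2+o(1))a(1-2\varepsilon)\log\ell$ and $|I|=O(\ell^{2-2\varepsilon})$. The sum in (19) is therefore at least
$$(1-2\varepsilon)\Big(\ell\sqrt{2a}\,\xi(0)-a\Big(1+r\int\xi^2\Big)\Big)\log\ell-o(M).$$
At the optimal $a$, the large bracket equals $\ell^2\xi(0)^2/\big(2(1+r\int\xi^2)\big)$.

Let $\xi$ approximate $\sqrt{\zeta/(1+\zeta^2)}\,e^{-\zeta|s|}$ in the Sobolev space $H^1(\mathbb R)$, where $\zeta=\sqrt{1+r}$. The bracket divided by $\ell^2$ then approaches $1/(4\sqrt{1+r})$. Repeat the construction on the negative half-line, with new coordinates, and relabel the indices to obtain (19). ∎

We now turn this configuration into a VAE. Define
$$f_{\rm mem}=\frac L{(1+\delta_d)\sqrt\tau}\sum_{j\in I}F_jx_j,\qquad q_i=\mathcal N(z_i,\ell^{-2}I_k)\quad(i\in I).$$
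By Lemma A.1(c), $f_{\rm mem}$ is $L$-Lipschitz and $|f_{\rm mem}|\le L|F|$. By (4), $\mathrm{KL}_i\le|z_i|^2/2+k\log\ell$.

Since $|I|=o(M)$, we have $\sum_{i\in I}(1+|z_i|)=o(M)$. Averaging the first two terms of (19) over $q_i$ thus changes the sum by $o(M)$. The quadratic form $\sum_{i,j}\langle x_i,x_j\rangle\mathbb E_{q_i}F_j$ has mean $\tau\sum_i\mathbb E_{q_i}F_i$. Its variance is at most
$$2\operatorname{tr}(\Sigma^2)\sum_i|\mathbb E_{q_i}F|^2=O(dM).$$
Consequently,

$$\sum_{i\in I}\psi(x_i;f_{\rm mem},q_i)\ge(1-C\varepsilon-o_P(1))\beta M.\tag{20}$$

Next take $K$ and $f^*$ from Lemma B.4(a). Fix a large $J$, and set $T=\sqrt k\,2^J$. Let $\varpi(z)=z$ for $|z|\le T$, and $\varpi(z)=(2T-|z|)_+\,z/|z|$ otherwise. This map is $1$-Lipschitz. The decoder
$$f=f^*\circ\varpi+f_{\rm mem}$$
is $L$-Lipschitz, because the derivatives of its two terms have disjoint supports. The added term is deterministic and bounded. It changes (20) by $O_P\big(\sum_{i\in I}(1+|z_i|)\big)=o_P(M)$.

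We have $f\circ\pi_J=f^*\circ\pi_J$. For large $J$, Lemma B.4(b) therefore gives $\mathbb E\varphi_f^K\ge\Phi-2\varepsilon$. The samples outside $I$ are independent of $f$, and $\varphi_f^K$ is $C_K$-Lipschitz. With the encoders attaining $\varphi^K_f$, they contribute at least
$$(n-|I|)(\Phi-2\varepsilon)-O_P(\sqrt n).$$
Add this to (20) and let $\varepsilon\to0$. This completes the proof of Theorem 5.2. ∎

## Appendix C. Derivation of the results in Section 6

Evaluating an optimizer for $\beta$ at another parameter $\beta'$ gives

$$G(\beta')\ge G(\beta)-(\beta'-\beta)nR.\tag{21}$$

Thus $-nR$ lies between the left and right difference quotients of $G$. If a rescaling of $G$ converges pointwise to a differentiable function, the corresponding rescaling of $-nR$ converges to its derivative.

### C.1 Derivation of Theorem 6.1

The definition of $\beta_c$ gives

$$b_k\ell^k=n(\beta_c/\beta)^k(\log n)^{k/2}.\tag{22}$$

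If $0<s<\infty$, then $k\log\ell\sim\log n$. In all cases $\log\ell\asymp\log n$. Hence $n_*/n\to\min(1,s^{-k})$.

**Rate.** For $0<s<\infty$, Theorem 5.2 and (3) give
$$\frac{G(\beta)}{\beta_c\,n\log n}\to\begin{cases}\dfrac k{(k-2)s}-s,&s\le1,\\[1.5ex]\dfrac2{k-2}s^{1-k},&s>1.\end{cases}$$
This function is continuously differentiable, so (21) proves the formula for $R$.

**Number of memorized samples.** Suppose $s<\infty$. Then $M\asymp nu\gg n$. Combining Theorem 5.2 with (11), (15) and (16), we get, with probability tending to one,
$$(1-C\varepsilon)M\le c_k\ell^kv^{1-k/2}+(v-k\log\ell)|H_*|\qquad\text{for }v=(1\pm\sqrt\varepsilon)u.$$
Taylor expansion gives
$$c_k\ell^kv^{1-k/2}=c_k\ell^ku^{1-k/2}-(v-u)n_*+O(\varepsilon M).$$
Also $c_k\ell^ku^{1-k/2}+(u-k\log\ell)|H_*|\le M$. Hence $(v-u)(|H_*|-n_*)\ge-C\varepsilon M$ for both choices of $v$. It follows that

$$\big||H_*|-n_*\big|\le C\sqrt\varepsilon\,n.\tag{23}$$

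We may take $K>t$, so that no sample in $H_*$ is counted by $\mathrm{Col}(t)$. This proves the result for $s\le1$.

If $s>1$, then $u=k\log\ell$ eventually. When $s=\infty$, (16) gives $|H_*|\le C\mathcal E/\log\ell=o(n)$, so (23) holds in that case too.

**Collapse of the other samples.** Let $s>1$ and $I=[n]\setminus H_*$. Every $i\in I$ has $h(q_i)\le(1-\varepsilon)k\log\ell$; for $i\notin H$ this follows from (4). Each $q_i$ is at least as good as $\gamma$, so
$$\beta\sum_{i\in I}\mathrm{KL}_i\le\Lambda(I)-\sum_{i\in I}\mathbb E_\gamma\langle x_i,g\rangle+\frac n2\mathbb E_\gamma|f|^2.$$
The last two terms are at most $C\mathcal E$, by Lemma A.1(a) and (14). Applying Lemma A.2(a) and (d) to the first term gives
$$\sum_{i\in I}\mathrm{KL}_i\le C\ell^{-\varepsilon/6}(\ell^k+\mathcal E)+C\mathcal E/\beta.$$
By (16) and (22), $\mathcal E\le Cn\log d$ and $\ell^k\le Cn(\log d)^{k/2}$. The restriction on $n$ gives $\beta\ge\beta_c\ge c(\log d)^{3/2}$. Hence $\sum_{i\in I}\mathrm{KL}_i=o(n)$, and all but $o(n)$ samples in $I$ have $\mathrm{KL}_i\le t$. Together with (23), this proves the theorem. ∎

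### C.2 Derivation of Theorem 6.2

Put $\sigma=\rho+\eta$. For $\beta>\eta$, inequality (1) gives
$$\Phi(\beta)\le\frac{k^*}2\Big((\sigma-\beta)_+-\beta\log_+\frac\sigma\beta\Big).$$
For $\beta\ge\sigma$, the zero decoder attains this bound. For $\beta<\sigma$, take $f(z)=\sqrt{\sigma-\beta}\,W^*(z_1,\dots,z_{k^*})^\top$, which is $L$-Lipschitz. On the first $k^*$ coordinates, use the encoder
$$\mathcal N\Big(\frac{\sqrt{\sigma-\beta}}\sigma W^{*\top}x,\ \frac\beta\sigma I_{k^*}\Big),$$
and use the prior on the others. Direct substitution gives equality. The resulting function $\Phi$ is continuously differentiable on $(\eta,\infty)$.

For fixed $\beta$, we have $\ell^2\sim\eta L^2d/\beta^2$ and $\log\ell\sim\frac12\log d$. If $k\ge3$ and $\liminf n/N_k>0$, then $u=k\log\ell$ eventually. Thus (2) gives $\beta M/N_k\to\Psi_k(\beta)$ for every $k$. Theorem 5.2 now yields
$$G(\beta)/n\to\Phi(\beta)+\Psi_k(\beta)/\alpha.$$
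Apply (21), and then use $D_0-D=G/n+\beta R$. ∎

### C.3 Derivation of Theorem 6.3

**Part 1.** If $n/N_k\to0$, then $M/n\to\infty$. This is immediate for $k\le2$. For $k\ge3$, (3) shows that either $M\ge cn\log\ell$ or $M\asymp N_k$.

For a sufficiently large constant $A$, we have $A\,M(A\beta)\le M(\beta)/2$ eventually. For $k\le2$ this follows from (2). For $k\ge3$ it follows from $M\asymp\ell^ku^{1-k/2}$ and $u(A\beta)\ge u(\beta)/A^2$. By (21) and Theorem 5.2,
$$(A-1)\beta nR\ge G(\beta)-G(A\beta)\ge\big(\tfrac12-o_P(1)\big)\beta M.$$
Hence $R\to\infty$.

**Part 2.** We are in Case 2 of Section B.5. Adding (17) and (18) gives
$$G\le n\mathbb E\varphi_f+\beta M+C\varepsilon n+o_P(n).$$
Comparison with Theorem 5.2 proves the claim.

**Part 3.** By (1), $\Phi$ eventually vanishes in a neighborhood of $\beta$. Along any subsequence with $n/N_k\to\alpha\in(0,\infty]$, the argument of Section C.2 gives $R\to-\Psi_k'(\beta)/\alpha$. This limit is zero exactly when $\alpha=\infty$. Part 1 covers $\alpha=0$, which proves the equivalence.

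Finally, suppose $\liminf n/N_k>0$, and fix $\beta'$ with $\limsup\|\Sigma\|<\beta'<\beta$. Theorem 5.2 and (17) give
$$\sum_{i\notin H}\psi(x_i;f,q_i)\ge-C\varepsilon n-o_P(n).$$
The derivation of (18) uses optimality only through the bounds on $|f(0)|$ and $|H|$. It therefore applies to the same decoder and encoders with $\beta'$ in place of $\beta$. Since $\Phi(\beta')=0$, it gives
$$\sum_{i\notin H}\psi(x_i;f,q_i)+(\beta-\beta')\sum_{i\notin H}\mathrm{KL}_i\le C\varepsilon n+o_P(n).$$
Subtracting and applying Markov's inequality,
$$1-\mathrm{Col}(t)\le\frac CK+\frac{C\varepsilon}{(\beta-\beta')t}+o_P(1).$$
Letting $K\to\infty$ and $\varepsilon\to0$ completes the proof. ∎
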